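# A modified quasi-Newton method can converge to nonstationary points of smooth nonconvex functions

Claude

*Autonomous unpublished manuscript*

*Keywords:* Modified quasi-Newton equation; BFGS method; Nonconvex minimization; Counterexample; Superlinear convergence

**Abstract.** Biglari, Hassan and Leong multiply the gradient difference in the BFGS update by a factor $\beta_k$ computed from function values, and prove convergence on uniformly convex functions. We construct nonconvex $C^\infty$ functions, quadratic outside a compact set, on which their method converges from a suitable starting point, along a path of finite length, to a point where the gradient is not zero. In three variables this happens with exact line searches, and the convergence is Q-superlinear. In two variables it happens with unit steps that satisfy the strong Wolfe conditions for $c_1\le 5/6$ and $c_2\ge 2/3$. Neither failure is possible for the unmodified BFGS method, and neither dimension can be lowered. For Wolfe step lengths bounded away from zero, we also determine how fast the factor may grow in terms of the steps $s_k$. The limit of a convergent run is stationary if $\beta_k\|s_k\|^2\to0$, whereas no bound $\beta_k\|s_k\|^2\le\varepsilon$ suffices in general.

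## 1. Introduction

The problem under study is

$$\min f(x),\qquad x\in\mathbb R^n,$$

where $f\in C^2$ has gradient $g$. A quasi-Newton (QN) method keeps a symmetric positive definite (SPD) matrix $B_k=H_k^{-1}$ and sets $x_{k+1}=x_k-\alpha_kH_kg_k$ with $\alpha_k>0$. Write

$$f_k=f(x_k),\quad g_k=g(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad a_k=-g_k^Ts_k .$$

The step length comes from an exact line search, or it satisfies the Wolfe conditions

$$f_k-f_{k+1}\ge c_1a_k, \tag{1}$$

$$g_{k+1}^Ts_k\ge -c_2a_k, \tag{2}$$

where $0<c_1<c_2<1$. The strong Wolfe conditions replace (2) by $|g_{k+1}^Ts_k|\le c_2a_k$.

The usual QN equation $B_{k+1}s_k=y_k$ ignores function values. A well known family of modifications is

$$B_{k+1}s_k=\widetilde y_k=y_k+\frac{\phi_k}{s_k^Tu}\,u, \tag{3}$$

$$\phi_k=\max\{\theta\psi_k,\ (\eta-1)s_k^Ty_k\},\qquad \psi_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k. \tag{4}$$

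Here $\theta>0$, and the safeguard with $\eta\in(0,1)$ preserves positive definiteness. The weight $\theta=1$ appears in Yuan [2] and Wei et al. [3], and $\theta=3$ in Zhang et al. [4,5]. Biglari, Hassan and Leong [1] obtained $\theta=2$ from a fourth order tensor model. They chose $u=y_k$ over $u=s_k$ in order to keep invariance under linear changes of variables. This gives

$$\widetilde y_k=\beta_ky_k,\qquad \beta_k=\max\Big\{\eta,\ 1+\frac{\theta\psi_k}{s_k^Ty_k}\Big\}, \tag{5}$$

and they named the resulting BFGS method MBFGS-T. They proved global convergence on uniformly convex functions and local superlinear convergence, in parallel with the theory of the BFGS method [6]. We ask how far this parallel extends.

Without convexity the BFGS method itself can fail. In the examples of Dai [7,9] and Mascarenhas [8,10] the iterates approach a cycle of several points. Diao [11] has recently given counterexamples for arbitrary strong Wolfe constants. Convergence to a single nonstationary point is a different failure, and a stopping test based on changes in $x$ and $f$ mistakes it for success. It is known for Newton's method with step lengths tending to zero [12], and for BFGS on nonsmooth functions [13]. For suitably smooth functions and exact searches, Pu and Yu [14] excluded it for the DFP method, and hence for BFGS by Dixon's theorem [15]. A short trace argument excludes it for BFGS with unit Wolfe steps.

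We show that the modification (5) destroys both guarantees, for every $\theta>0$ and $\eta\in(0,1)$.

- With unit Wolfe steps, the method can converge to a nonstationary point of a $C^\infty$ function of two variables. The constants $c_1=0.01$ and $c_2=0.9$ used in [1] are allowed (Theorem 5).
- With exact searches, it can converge to such a point in three variables, with Q-order $1.1$. Each new iterate is both the first local minimizer and the unique global minimizer on its search ray (Theorem 9).

We know of no earlier example of either kind for a method of the form (3). As in [7–10], we first construct the iterates and then interpolate. Sums of rapidly decaying bump functions were used to realize a convergent BFGS run by Liu, Li and Wen [16], in their study of the Q-order at a minimizer.

Section 2 states the algorithm and gives conditions under which its limits are stationary. Section 3 collects the tools for building objective functions. Sections 4 and 5 contain the two examples, and Section 6 concludes.

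## 2. Description of the algorithm and properties of its limits

### 2.1. Algorithm MBFGS-T

We use the name MBFGS-T for every $\theta>0$ and work in exact arithmetic.

*Algorithm:* Given $x_0$ and an SPD matrix $H_0$, repeat the following steps while $g_k\ne0$.

1. Choose $\alpha_k>0$ by the line search and set $x_{k+1}=x_k-\alpha_kH_kg_k$.
2. Compute $\beta_k$ from (4) and (5).
3. Set

$$H_{k+1}=V_kH_kV_k^T+\frac{s_ks_k^T}{\beta_k\,s_k^Ty_k},\qquad V_k=I-\frac{s_ky_k^T}{s_k^Ty_k}. \tag{6}$$

Put $\omega_k=g_k^TH_kg_k=a_k/\alpha_k$. Since $B_ks_k=-\alpha_kg_k$, the direct form of the update, for any secant vector $\widetilde y_k$, is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\widetilde y_k\widetilde y_k^T}{s_k^T\widetilde y_k}
=B_k-\frac{g_kg_k^T}{\omega_k}+\frac{\widetilde y_k\widetilde y_k^T}{s_k^T\widetilde y_k}. \tag{7}$$

### 2.2. Conditions for a stationary limit

In this subsection the factors $\beta_k>0$ need not come from (5). In particular, $\beta_k\equiv1$ gives the BFGS method.

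**Assumption 1.** The function $f$ is $C^2$, the run is infinite, and $x_k\to x^*$.

Under this assumption $g$ has a Lipschitz constant $L$ on a ball containing the iterates.

**Proposition 1.** *Let Assumption 1 and (2) hold, with $\inf_k\alpha_k>0$. Then $g(x^*)=0$ in each of the following cases:*

(i) *$\widetilde y_k=\beta_ky_k$ and $\beta_k\|s_k\|^2\to0$;*

(ii) *$\widetilde y_k$ is given by (3) and (4) with $u=s_k$.*

**Proof.** By (2), $s_k^Ty_k\ge(1-c_2)a_k$. In case (i),

$$\frac{\|\widetilde y_k\|^2}{s_k^T\widetilde y_k}\le\frac{L^2\beta_k\|s_k\|^2}{(1-c_2)a_k}=\frac{o(1)}{a_k}.$$

In case (ii), $|\phi_k|\le\theta|\psi_k|\le2\theta L\|s_k\|^2$, so $\widetilde y_k\to0$. Since $s_k^T\widetilde y_k\ge\eta(1-c_2)a_k$, the same quotient is again $o(1)/a_k$. In both cases (7) gives

$$\operatorname{tr}B_{k+1}-\operatorname{tr}B_k=\frac{-\alpha_k\|g_k\|^2+o(1)}{a_k}.$$

If $g(x^*)\neq0$, the right side tends to $-\infty$, which contradicts positive definiteness. □

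For $\beta_k\equiv1$ the next statement is a finite length version of the theorem of Pu and Yu [14]. Its proof combines two trace recurrences, an idea that goes back to Powell [17].

**Proposition 2.** *Let Assumption 1 hold, with $g_{k+1}^Ts_k=0$, $\widetilde y_k=\beta_ky_k$ and $\beta_k\ge\eta$ for all $k$. If $\sum_k\beta_k\|s_k\|<\infty$, then $g(x^*)=0$. For $n=2$ it suffices that $\sum_k\|s_k\|<\infty$.*

**Proof.** Here $s_k^Ty_k=a_k$. Put $v_k=s_k/a_k$ and $K_k=H_k-\omega_kv_kv_k^T$. Since $H_kg_k=-\omega_kv_k$, the matrix $K_k$ is positive semidefinite and $K_kg_k=0$. Since $V_kv_k=0$, formula (6) becomes

$$H_{k+1}=V_kK_kV_k^T+\frac{a_k}{\beta_k}v_kv_k^T .$$

Applying this to $g_{k+1}$ gives $\omega_{k+1}=y_k^TK_ky_k$ and $K_ky_k=\omega_{k+1}(v_k-v_{k+1})$. Substitution yields

$$K_{k+1}=K_k-\omega_{k+1}(v_{k+1}-v_k)(v_{k+1}-v_k)^T+\frac{a_k}{\beta_k}v_kv_k^T. \tag{8}$$

Suppose that $g(x^*)\ne0$. Choose $\mu>0$ and $l$ such that $\|g_k\|\ge\mu$ for $k\ge l$ and

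$$\max\{L^2,\eta^{-2}\}\sum_{k\ge l}\beta_k\|s_k\|\le\mu/2 .$$

Let $C=\max\{\operatorname{tr}K_l,\operatorname{tr}B_l\}$ and $M_N=\max_{l\le k\le N}\|v_k\|$. We have $a_k\|v_k\|^2=\|s_k\|\|v_k\|$ and $\|y_k\|^2/a_k\le L^2\|s_k\|\|v_k\|$. Also $\operatorname{tr}B_N\ge\|g_N\|^2/\omega_N$. Summing the traces of (8) and (7) therefore gives

$$\sum_{k=l}^{N-1}\omega_{k+1}\|v_{k+1}-v_k\|^2\le C+\frac\mu2M_N,\qquad \sum_{k=l}^{N-1}\frac{\mu^2}{\omega_{k+1}}\le C+\frac\mu2M_N .$$

By the Cauchy–Schwarz inequality, $M_N\le\|v_l\|+C/\mu+M_N/2$. Thus $v_k$ is bounded, which contradicts $1=v_k^Ty_k\le L\|v_k\|\|s_k\|$.

Finally, $y_k^TH_{k+1}g_{k+1}=s_k^Tg_{k+1}/\beta_k=0$. For $n=2$ this relation and descent determine the next search ray. Hence the same points are generated with $\beta_k\equiv1$, and the first part applies. □

On a convex function $|\psi_k|\le s_k^Ty_k$, so the factor (5) is at most $1+\theta$. By these propositions, the examples below must therefore be nonconvex.

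## 3. Derivation of smooth objective functions

Each update (7) removes a multiple of $g_kg_k^T$ from $B_k$. Near a nonstationary limit, the ordinary BFGS term is too small to replace it, because $y_k\to0$. A large $\beta_k$ can replace it, and (5) produces a large $\beta_k$ when $f_k-f_{k+1}$ is much larger than $a_k$ and $s_k^Ty_k$. This is compatible with smoothness when all these quantities are extremely small compared with the step.

A *scale* is a nonincreasing summable sequence $\ell_k\in(0,1]$. A sequence $b_k$ is *negligible* if $b_k=O(\ell_k^p)$ for every $p$. In that case $b_{k+1}$, $b_k\ell_k^{-p}$ and $\sum_{i\ge k}|b_i|$ are also negligible. If $F_k\in C^\infty$ and $\sup\|D^pF_k\|$ is negligible for every $p\ge0$, then $\sum_kF_k\in C^\infty$, because every differentiated series converges uniformly.

Fix $\chi\in C^\infty(\mathbb R)$ with values in $[0,1]$, equal to $1$ on $[-\frac18,\frac18]$ and supported in $(-\frac14,\frac14)$.

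Call $f$ *admissible* if it is $C^\infty$ and equals a strictly convex quadratic outside a compact set. Such a function has bounded level sets, and each of its derivatives of order at least two is bounded.

**Lemma 3.** *Suppose that MBFGS-T, applied to $F\in C^\infty(\mathbb R^{n_0})$ with some SPD initial matrix, generates points $x_k$ that have decreasing values and converge to a nonstationary point. Let $\mathcal B$ be an open ball containing these points and their limit, and let $n\ge n_0$. Then there are an admissible $f$ on $\mathbb R^n$ and an injective linear map $\Lambda$, of arbitrarily small norm, with the following properties.*

(i) *We have $f(\Lambda x)=F(x)$ near the closed convex hull of the $x_k$. With $H_0=I$ and the same $\alpha_k$, the method applied to $f$ generates the points $\Lambda x_k$ and the same $\beta_k$. The limit is nonstationary.*

(ii) *If $x_{k+1}$ is the unique minimizer of $F$ on the part of its search ray inside $\mathcal B$, then $\Lambda x_{k+1}$ is the unique minimizer of $f$ on its whole search ray.*

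**Proof.** Regard $F$ as a function on $\mathbb R^n$ that does not depend on the added variables, and extend $H_0$ by an identity block. The run is unchanged. Extend $\mathcal B$ to the ball of $\mathbb R^n$ with the same center and radius. Take a smooth $\zeta$ with values in $[0,1]$, supported in $\mathcal B$ and equal to $1$ near the closed convex hull of the iterates. Put

$$\bar f=\zeta F+(1-\zeta)\big(\|x\|^2+F(x_0)\big).$$

The run is again unchanged, and $\bar f$ has the property in (ii) because $F(x_0)>F(x_{k+1})$.

Under a substitution $x=Ax'$, the algorithm transforms by $g'=A^Tg$ and $H'=A^{-1}HA^{-T}$, with the same $\alpha_k$ and $\beta_k$. The choice $A=H_0^{1/2}$ gives $H_0'=I$. Finally, replacing $f$ by $c^2f(\cdot/c)$ multiplies all iterates by $c>0$ and preserves $H_k$, $\alpha_k$ and $\beta_k$. □

## 4. Convergence to a nonstationary point with unit steps

The first example reduces to a scalar recurrence. Given positive numbers $t_k,\xi_k,a_k,m_k$ and a control $\beta_k>0$, put

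$$T_k=t_k+3\xi_k,\qquad N_k=m_ka_k,\qquad \lambda_k=\frac2{\beta_k}+\frac{3T_k\xi_k}{N_k},$$

and define the next values by

$$t_{k+1}=t_k+\xi_k,\quad \xi_{k+1}=\lambda_k\xi_k,\quad a_{k+1}=\frac{4a_k}{3\beta_k}+\frac{T_k^2}{m_k},\quad N_{k+1}=\frac{\beta_k\lambda_k^2}{3}N_k. \tag{9}$$

It follows that

$$\frac{m_{k+1}}{m_k}=\frac{(2+3\beta_kT_k\xi_k/N_k)^2}{4+3\beta_kT_k^2/N_k}. \tag{10}$$

**Lemma 4.** *The recurrence (9) has a solution with $t_0=1$, $\sum_k\xi_k\le\frac14$ and $1\le\beta_k\le10^4\xi_k^{-2}$, such that $a_k$ is negligible for a scale $\ell_k\le\xi_k$.*

**Proof.** Let $\delta_j=j^{-2}$. We group the steps into cycles $j=J,J+1,\dots$, with $J$ large, and omit the index $k$. Cycle $j$ will start with

$$\delta_j^2/100\le\xi<\delta_j,\qquad 300\le N\le2000. \tag{11}$$

Initially take $\xi=\delta_J^2$, $N=300$ and $m=1$. A cycle has three stages:

(a) use $\beta=1$ as long as $\xi<\delta_j$;

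(b) then use $\beta=2$ as long as $N>100$;

(c) then take one step with $\beta=10^4/\xi^2$.

We first estimate the steps for which the sum of all $\xi$ so far, including the current one, is at most $\frac14$. At such steps $1\le T\le2$ and $3T\xi\le\frac32$.

In stage (a) we have $2\le\lambda\le2.01$, and each step multiplies $N$ by a number in $[\frac43,2]$. The stage therefore has at most $1+\log_2(100/\delta_j)$ steps, and $N=O(j^2)$. In stage (b) we have $1\le\lambda\le1+3/(2N)$, and each step multiplies $N$ by a number in $[\frac23,\frac34]$. This stage also has $O(\log j)$ steps.

Geometric series show that the sum of $1/N$ over the steps of (a) and (b) is at most $4/300+4/100<0.06$. Thus $\xi$ increases during these stages but stays below $3\delta_j$. By (10), each of these steps multiplies $m$ by at least $(1+6/N)^{-1}$. Hence $m$ stays above half its value at the start of the cycle.

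At stage (c) we have $\delta_j\le\xi\le3\delta_j$ and $200/3<N\le100$. Put $Q=3\cdot10^4\,T/N\in[300,900]$. The new values are

$$\xi_+=10^{-4}(Q+2\xi)\xi^2,\qquad N_+=\frac{T(Q+2\xi)^2}{Q},\qquad \frac{m_+}{m}=\frac{(Q+2\xi)^2}{QT+4\xi^2}\ge100 .$$

So $0.03\,\delta_j^2\le\xi_+\le\delta_j^2$ and $300\le N_+\le2000$, which gives (11) for $j+1$.

The sum of the $\xi$ in cycle $j$ is $O(j^{-2}\log j)$, with a constant independent of $J$. Choose $J$ so that these bounds add up to at most $\frac14$. Each estimate for a new value used the restriction on the sum only at earlier steps. By induction, the restriction always holds.

Throughout cycle $j$ we now have $m\ge\frac12\,50^{j-J}$, and so $a=N/m=O(j^250^{-j})$. Take $\ell_k=\delta_j^2/100$ for the steps of cycle $j$. This sequence is nonincreasing and at most $\xi_k$, and $a_k$ is negligible for it. □

**Theorem 5.** *Let $n\ge2$, $\theta>0$, $\eta\in(0,1)$ and $\varepsilon>0$. There are an admissible $f$ on $\mathbb R^n$ and a point $x_0$ for which MBFGS-T, with $H_0=I$ and $\alpha_k=1$ for all $k$, has the following properties.*

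(i) *Every step satisfies the strong Wolfe conditions whenever $c_1\le\frac56$ and $c_2\ge\frac23$.*

(ii) *We have $1\le\beta_k\le\varepsilon\|s_k\|^{-2}$ for all $k$.*

(iii) *We have $\sum_k\|s_k\|<\infty$, and the limit $x^*$ satisfies $g(x^*)\neq0$.*

**Proof.** Take the solution from Lemma 4 and put $\kappa_k=a_k/\xi_k$. Define sequences $\sigma_k,z_k,f_k$ tending to zero by

$$\sigma_{k+1}-\sigma_k=\frac{\frac23\kappa_k-\kappa_{k+1}}{t_{k+1}},\qquad z_{k+1}-z_k=\xi_k\sigma_k,\qquad f_k-f_{k+1}=\Big(\frac56+\frac{\beta_k-1}{6\theta}\Big)a_k .$$

The increments are negligible, so these sequences exist and are negligible. Define the column vectors

$$x_k=(t_k,z_k),\quad d_k=(1,\sigma_k),\quad g_k=(-\kappa_k-\sigma_kt_k,\ t_k),\quad R_k=(-\sigma_k,1).$$

The function

$$F(t,z)=tz+\sum_k\chi\Big(\frac{t-t_k}{\ell_k}\Big)\big[f_k-t_kz_k-(\kappa_k+\sigma_kt_k+z_k)(t-t_k)\big]$$

is $C^\infty$. The summands have disjoint supports, so $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$. Moreover,

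$$s_k=\xi_kd_k,\quad g_k^Ts_k=-a_k,\quad g_{k+1}^Ts_k=-\tfrac23a_k,\quad s_k^Ty_k=\tfrac13a_k,\quad \psi_k=\frac{(\beta_k-1)a_k}{3\theta}.$$

Thus (i) holds, and (5) returns the prescribed $\beta_k$.

We show by induction that the algorithm generates these points, with

$$B_k=\frac{g_kg_k^T}{a_k}+m_kR_kR_k^T. \tag{12}$$

Use (12) to define the SPD matrix $B_0$. If (12) holds, then $B_ks_k=-g_k$. The unit step therefore reaches $x_{k+1}$, and (7) gives

$$B_{k+1}=m_kR_kR_k^T+\frac{3\beta_k}{a_k}y_ky_k^T .$$

Taking products with $d_k$ and $(0,1)$ shows that

$$g_{k+1}=T_kR_k-2y_k,\qquad y_k-\xi_kR_k=(\kappa_k/3,\,0). \tag{13}$$

Hence $\bar s=-B_{k+1}^{-1}g_{k+1}$ satisfies $R_k^T\bar s=-T_k/m_k$ and $y_k^T\bar s=2a_k/(3\beta_k)$. By (13) and (9), its first component is $\xi_{k+1}$, and $g_{k+1}^T\bar s=-a_{k+1}$. These two equations determine $\bar s$, so $\bar s=s_{k+1}$.

The symmetric matrix $B_{k+1}-g_{k+1}g_{k+1}^T/a_{k+1}$ therefore annihilates $d_{k+1}$, and equals $\bar mR_{k+1}R_{k+1}^T$ for some $\bar m$. Computing $\det B_{k+1}$ from its two expressions gives

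$$\frac{\bar m\,a_{k+1}}{\xi_{k+1}^2}=\frac{\beta_kN_k}{3\xi_k^2}.$$

By (9), $\bar m=m_{k+1}$, which completes the induction.

Since $\|s_k\|=O(\xi_k)$, the path has finite length and $\beta_k\|s_k\|^2$ is bounded. Also $g_k\to(0,\lim t_k)\ne0$. Lemma 3, with $\|\Lambda\|$ small, finishes the proof. □

Proposition 1(i) is therefore sharp. For instance, suppose that (5) is truncated from above at $1+\|s_k\|^{-p}$, and that the Wolfe step lengths are bounded away from zero. For $p<2$ every convergent run has a stationary limit. For $p\ge2$ the run of Theorem 5 with $\varepsilon=1$ is unaffected by the truncation.

The dimension is also the least possible, since for $n=1$ condition (2) gives $(1-c_2)|g_k|\le|y_k|\to0$.

## 5. Superlinear convergence to a nonstationary point with exact searches

In this section all indices are sufficiently large, and the sequence is renumbered at the end. Put

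$$\xi_k=\exp(-1.1^k),\qquad t_k=1-\sum_{i\ge k}\xi_i,$$

and use the scale $\ell_k=\xi_k$. Note that $\xi_{k+1}=\xi_k^{1.1}$ and $1-t_k\sim\xi_k$.

For positive sequences write $b_k\doteq b_k'$ if $\log(b_k/b_k')=O(1.1^k)$. Since $\sum_{i\le k}1.1^i=O(1.1^k)$, such relations may be multiplied over all indices up to $k$. For a real number $r$, let $[r]$ denote the $2\times2$ matrix $(r,1)(r,1)^T$.

Three lemmas are needed. The first is the algebraic identity behind the updates.

**Lemma 6.** *Let $r,\nu,r',q$ be distinct real numbers, with exactly one of $r',q$ between $r$ and $\nu$. Then*

$$[r]+A[\nu]=A'[r']+A''[q]$$

*for some $A''>0$, where*

$$A=\frac{|r-r'|\,|r-q|}{|\nu-r'|\,|\nu-q|},\qquad A'=\frac{|r-\nu|\,|r-q|}{|r'-\nu|\,|r'-q|}.$$

**Proof.** Order the four numbers as $b_1<\dots<b_4$. The entries of $[b]$ have degree at most two in $b$, so their third divided difference vanishes:

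$$\sum_{i=1}^4\frac{[b_i]}{\prod_{l\ne i}(b_i-b_l)}=0 .$$

The denominators alternate in sign. Those belonging to $r,\nu$ therefore have one sign, and those belonging to $r',q$ have the other. Divide by the coefficient of $[r]$. □

**Lemma 7.** *There are real sequences $q_k,r_k,\gamma_k$ and positive sequences $\kappa_k,m_k,\beta_k$ such that, with $\nu_k=(t_{k+1}q_{k+1}-t_kq_k)/\xi_k$, the following hold for all large $k$.*

(i) *$\gamma_k\xi_k(\nu_k-r_k)=\kappa_k$ and $\gamma_kt_{k+1}(q_{k+1}-r_k)=\kappa_{k+1}$.*

(ii) *$m_k[r_k]+(\beta_k\xi_k/\kappa_k)[\nu_k]-m_{k+1}[r_{k+1}]$ is a positive multiple of $[q_{k+2}]$.*

(iii) *$\kappa_{k+1}\le\kappa_k$ and $\beta_k\to\infty$. The sequences $q_k$, $r_k$ and $\beta_k\kappa_k$ are negligible.*

(iv) *$|\gamma_k|\doteq1$ and $\sum_{i\ge k}|\gamma_i|=O(|\gamma_k|)$.*

**Proof.** Throughout, $j=\lfloor k/2\rfloor$. Put

$$e_j=\exp(-1.22^j),\qquad \rho_j=(e_j/e_{j-1})^{1/2},\qquad E_j=(2+\rho_j)e_j\,t_{2j+1}/\xi_{2j}.$$

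Since $1.22>1.1^2$, every positive power of $e_j$ is negligible. Also $\rho_j\to0$, $e_j=o(E_j)$ and $E_j\doteq e_j$. Define

$$\begin{aligned}
q_{2j+1}&=q_{2j}+(-1)^j(2+\rho_j)e_j, &\qquad r_{2j}&=q_{2j}+(-1)^je_j,\\
q_{2j+2}&=q_{2j}+(-1)^j(E_j+e_{j+1}), & r_{2j+1}&=q_{2j}+(-1)^j(E_j-e_{j+1}),
\end{aligned}$$

and fix the free additive constant by requiring $q_k\to0$. Then $q_k$ and $r_k$ are negligible.

Using $\nu_k=q_k+t_{k+1}(q_{k+1}-q_k)/\xi_k$, we obtain the following positions in the coordinate $b\mapsto(-1)^j(b-q_{2j})$. For large $j$ they are listed in increasing order.

| Number | Position |
|---|---|
| $r_{2j}$ | $e_j$ |
| $q_{2j+1}$ | $(2+\rho_j)e_j$ |
| $q_{2j+3}$ | $E_j-(1+\rho_{j+1})e_{j+1}$ |
| $r_{2j+1}$ | $E_j-e_{j+1}$ |
| $\nu_{2j}=r_{2j+2}$ | $E_j$ |
| $q_{2j+2}$ | $E_j+e_{j+1}$ |
| $\nu_{2j+1}$ | $(1+o(1))E_j/\xi_{2j+1}$ |

Let $Y_k=\xi_k(\nu_k-r_k)$ and $D_{k+1}=t_{k+1}(q_{k+1}-r_k)$. By the table, both have sign $(-1)^j$, and

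$$|Y_{2j}|\sim2e_j,\qquad |D_{2j+1}|\sim e_j,\qquad |Y_{2j+1}|\sim E_j,\qquad |D_{2j+2}|\sim2e_{j+1}.$$

Starting from any positive value, define $\kappa_{k+1}=\kappa_kD_{k+1}/Y_k$, and put $\gamma_k=\kappa_k/Y_k$. This gives (i), together with

$$\kappa_{2j+1}/\kappa_{2j}\to\tfrac12,\qquad \kappa_{2j+2}/\kappa_{2j+1}\sim\xi_{2j}\,e_{j+1}/e_j .$$

Hence $\kappa_k$ eventually decreases, $\kappa_k\doteq e_j$, and $|\gamma_k|\doteq1$. The ratio $|\gamma_{k+1}/\gamma_k|=|D_{k+1}/Y_{k+1}|$ tends to $0$ for even $k$ and to $1$ for odd $k$. This proves (iv).

The table also shows that $(r,\nu,r',q)=(r_k,\nu_k,r_{k+1},q_{k+2})$ satisfies the hypothesis of Lemma 6 for both parities of $k$. Its coefficients satisfy

$$A_{2j}\sim\frac{E_j^2}{e_{j+1}^2},\qquad A'_{2j}\sim\frac{E_j^2}{2e_{j+1}^2},\qquad A_{2j+1}\sim\frac{\rho_{j+1}e_{j+1}^2\xi_{2j+1}^2}{E_j^2},\qquad A'_{2j+1}\sim\rho_{j+1}.$$

Starting from any positive value, define $m_{k+1}=A_k'm_k$, and put $\beta_k=A_km_k\kappa_k/\xi_k$. Then (ii) follows from Lemma 6.

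Since $m_{2j+2}/m_{2j}\doteq(e_j/e_{j+1})^{3/2}$, we have $m_{2j}\doteq e_j^{-3/2}$ and $m_{2j+1}\doteq e_j^{1/2}e_{j+1}^{-2}$. Using $e_{j+1}=e_j^{1.22}$, we find

$$\beta_{2j}\doteq e_j^{3/2}e_{j+1}^{-2}=e_j^{-0.94},\qquad \beta_{2j+1}\doteq e_j^{-1}e_{j+1}^{1/2}=e_j^{-0.39}.$$

Thus $\beta_k\to\infty$ and $\beta_k\kappa_k=O(e_j^{0.05})$, which completes (iii). □

We now turn these sequences into data in $\mathbb R^3$, with coordinates $(t,w,z)$. Define

$$d_k=(1,0,0)+\sum_{i\ge k}\gamma_i(0,1,-r_i),\qquad x_k=(1,0,0)-\sum_{i\ge k}\xi_id_i .$$

Then $x_k$ has first component $t_k$, $s_k=\xi_kd_k$, and $d_k\to(1,0,0)$. The third components of $d_k$ and $x_k$ are negligible.

Let $g_k$ be the vector whose last two components are $t_k(q_k,1)$ and which satisfies $g_k^Td_k=-\kappa_k$. Then $a_k=\kappa_k\xi_k$, and the last two components of $y_k$ are $\xi_k(\nu_k,1)$. Let $R_k$ be the vector whose last two components are $(r_k,1)$ and which satisfies $R_k^Td_k=0$. Since $d_k-d_{k+1}=\gamma_k(0,1,-r_k)$, Lemma 7(i) gives

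$$g_{k+1}^Td_k=0,\qquad y_k^Td_{k+1}=0,\qquad R_k^Td_{k+1}=0. \tag{14}$$

Finally, define the negligible sequence $f_k\to0$ by

$$f_k-f_{k+1}=\frac{a_k}2\Big(1+\frac{\beta_k-1}{\theta}\Big)\ge\frac{a_k}2. \tag{15}$$

Then $s_k^Ty_k=a_k$ and $\psi_k=(\beta_k-1)a_k/\theta$, so (5) returns $\beta_k$. Parametrize the $k$th line by

$$X_k(t)=x_k+(t-t_k)d_k=(t,\,w_k(t),\,z_k(t)).$$

**Lemma 8.** *There is $F\in C^\infty(\mathbb R^3)$ such that, for all large $k$, we have $F(x_k)=f_k$, $\nabla F(x_k)=g_k$, and*

$$\frac{d}{dt}F(X_k(t))<0\quad(t_k\le t<t_{k+1}),\qquad F(X_k(t))>f_{k+1}\quad(t_{k+1}<t\le2).$$

**Proof.** All sums start at one sufficiently large index $k_1$. The functions $\chi_k(t)=\chi((t-t_k)/\xi_k)$ have disjoint supports. The function

$$b(t)=\sum_k\chi_k(t)\,[t_kq_k+r_{k-1}(t-t_k)]$$

is smooth, and $\sup_{t\ge t_k}|b^{(p)}(t)|$ is negligible for every $p\ge0$.

*Values along the segments.* Define $\varphi_k$ on $[t_k,t_{k+1}]$ by $\varphi_k(t_k)=f_k$ and

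$$-\varphi_k'=\kappa_k\big(1-2(t-t_k)\big)\chi_k+2\kappa_{k+1}(t_{k+1}-t)\chi_{k+1}+G_k(1-\chi_k-\chi_{k+1}).$$

The first two terms have total integral at most $\kappa_k\xi_k/4+\kappa_{k+1}\xi_{k+1}^2/16<a_k/2$. The coefficient of $G_k$ has integral at least $\xi_k/2$. By (15), there is a constant $G_k\in(0,2f_k/\xi_k]$ for which $\varphi_k(t_{k+1})=f_{k+1}$. Then $\varphi_k'<0$ on $[t_k,t_{k+1})$, and $\varphi_k$ and each of its derivatives have negligible supremum norms. Set

$$h(t)=\varphi_k(t)-t\,z_k(t)-b(t)w_k(t)\qquad(t_k\le t\le t_{k+1}).$$

We check that the pieces join smoothly. Let $\tau=t-t_k$, with $|\tau|\le\xi_k/8$. On their respective sides of $t_k$,

$$\varphi_{k-1}=f_k+\kappa_k\tau^2,\qquad \varphi_k=f_k-\kappa_k\tau+\kappa_k\tau^2 .$$

By Lemma 7(i),

$$t(z_k-z_{k-1})+b\,(w_k-w_{k-1})=\tau\gamma_{k-1}(t\,r_{k-1}-b)=\tau\gamma_{k-1}t_k(r_{k-1}-q_k)=-\kappa_k\tau .$$

Hence $h$ is given by a single polynomial on this interval.

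Both $h$ and all its derivatives tend to zero as $t\uparrow1$. Extend $h$ by zero for $t\ge1$, and by its initial polynomial for $t<t_{k_1}$. Then

$$F_0(t,w,z)=tz+b(t)w+h(t)$$

is smooth, and $F_0(X_k(t))=\varphi_k(t)$ on $[t_k,t_{k+1}]$. At $x_k$ its derivatives in the directions $w$, $z$ and $d_k$ are $t_kq_k$, $t_k$ and $-\kappa_k$. Thus $\nabla F_0(x_k)=g_k$. The computation at the junctions also gives

$$F_0(X_k(t))=f_{k+1}+\kappa_{k+1}(t-t_{k+1})^2\qquad(|t-t_{k+1}|\le\xi_{k+1}/8). \tag{16}$$

*Values on the rest of each ray.* Let $W(t)=w_i(t)$ on $[t_i,t_{i+1}]$, so that $W$ is the second coordinate of the polygonal path. On $[t_{k+1},t_{k+2}]$ we have $|W-w_k|=|\gamma_k|(t-t_{k+1})$. On $[t_{k+2},1)$ the slopes of $W$ and $w_k$ differ by $O(|\gamma_k|)$, by Lemma 7(iv). This last interval has length $o(\xi_{k+1})$. Consequently, for large $k$,

$$|W(t)-w_k(t)|\ge\Delta_k:=|\gamma_k|\xi_{k+1}/16\qquad(t_{k+1}+\xi_{k+1}/16\le t<1). \tag{17}$$

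Take a smooth $S$ with values in $[0,1]$, equal to $0$ on $(-\infty,\frac1{16}]$ and to $1$ on $[\frac18,\infty)$. Put

$$P_k=f_k+\max_{t_{k+1}\le t\le2}|F_0(X_k(t))|,\qquad \Pi_k=P_k\,S\Big(\frac{t-t_{k+1}}{\xi_{k+1}}\Big)\chi\Big(\frac{w-w_k(t)}{\Delta_k}\Big).$$

On $[t_{k+1},2]$ the functions $z_k$, $b$ and $h$ have negligible norms, and $w_k$ is uniformly bounded. Hence $P_k$ is negligible. Since $\Delta_k\doteq1$, the sum $\Pi=\sum_k\Pi_k$ is smooth.

The function $\Pi$ is nonnegative, and it vanishes on the path by (17). Its gradient therefore vanishes there too. So $F=F_0+\Pi$ has the required values and derivatives on the path.

For $t_{k+1}<t\le t_{k+1}+\xi_{k+1}/8$, the last inequality of the lemma follows from (16). For larger $t\le2$ we have $F(X_k(t))\ge F_0(X_k(t))+P_k\ge f_k>f_{k+1}$. □

These lemmas give the second example.

**Theorem 9.** *Let $n\ge3$, $\theta>0$ and $\eta\in(0,1)$. There are an admissible $f$ on $\mathbb R^n$ and a point $x_0$ for which MBFGS-T, with $H_0=I$ and exact line searches, has the following properties.*

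(i) *Each $x_{k+1}$ is the first local minimizer and the unique global minimizer of $f$ on its search ray. The strong Wolfe conditions hold for every $c_1\le\frac12$ and every $c_2$.*

(ii) *The iterates converge to a point $x^*$, and $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^{1.1}$ for some constant $C$.*

(iii) *We have $g(x^*)\neq0$.*

**Proof.** Take $F$ from Lemma 8. We show that the algorithm preserves the form

$$B_{k+1}=m_kR_kR_k^T+\frac{\beta_k}{a_k}y_ky_k^T+c\,g_{k+1}g_{k+1}^T, \tag{18}$$

where $c>0$ may depend on $k$. The vectors $R_k$ and $y_k$ are independent because $r_k\neq\nu_k$. Both are orthogonal to $d_{k+1}$, whereas $g_{k+1}$ is not. Thus (18) is SPD. Start at $x_{k+1}$, for one large $k$, with the matrix (18) and $c=1$.

If (18) holds, then $B_{k+1}d_{k+1}=-c\kappa_{k+1}g_{k+1}$ by (14). The search direction is therefore a positive multiple of $d_{k+1}$, and we take the step to $x_{k+2}$. The update (7) removes the last term of (18) and adds $\beta_{k+1}y_{k+1}y_{k+1}^T/a_{k+1}$. To obtain (18) at the next index, it remains to verify that

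$$m_kR_kR_k^T+\frac{\beta_k}{a_k}y_ky_k^T=m_{k+1}R_{k+1}R_{k+1}^T+c'g_{k+2}g_{k+2}^T \tag{19}$$

for some $c'>0$. All four vectors in (19) lie in the plane $d_{k+1}^\perp$. Projection onto the last two components is a linear isomorphism from that plane to $\mathbb R^2$. Under this projection (19) becomes Lemma 7(ii), so it holds.

The run satisfies $\|x_k-(1,0,0)\|\sim\xi_k$ and $g_k\to(0,0,1)$. Apply Lemma 3, with $\mathcal B$ the unit ball centered at $(1,0,0)$. Lemma 8 and (15) give (i), so the steps taken are those of the exact search. Since $\xi_{k+1}=\xi_k^{1.1}$, we obtain (ii), and (iii) follows from Lemma 3(i). □

The path in Theorem 9 has finite length. By Proposition 2, such a run is impossible for the BFGS method in any dimension, and for MBFGS-T in two variables. In one variable an exact search terminates at once.

The same function also defeats every update of the Broyden class that uses $\widetilde y_k=\beta_ky_k$ and keeps the matrices positive definite, including the modified DFP update. With exact searches, such an update differs from (7) only by a multiple of $g_{k+1}g_{k+1}^T$. This changes only the number $c$ in (18).

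## 6. Conclusion

The global convergence theorem of [1] cannot be extended to general smooth functions, even in the weak form that a convergent run has a stationary limit. With unit Wolfe steps, and with exact searches along a path of finite length, the ordinary BFGS method does have this property. Its loss is therefore caused by the function value factor, and it occurs for every weight $\theta>0$. The safeguard in (4) gives no protection, because $\beta_k\ge1$ in both examples.

A constant upper bound on $\beta_k$, as in Yuan's method [2], rules out both failures and keeps invariance. For Wolfe step lengths bounded away from zero, one may instead allow $\beta_k=o(\|s_k\|^{-2})$, which is the best possible order, or use the choice $u=s_k$.

The examples use particular starting points and functions that are not analytic. We have not determined whether the failure can occur for an analytic function, or from an open set of starting points.
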